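# A randomized $(1+\varepsilon)$-approximation for the 2-center problem in $\mathbb R^d$ in time $e^{(1+o(1))/\varepsilon}\,nd$

Claude

*Autonomous unpublished manuscript*

## Abstract

The Euclidean $k$-center problem is to cover $n$ points in $\mathbb R^d$ by $k$ balls of smallest common radius. For arbitrary $d$, the $(1+\varepsilon)$-approximations of Bădoiu and Clarkson [1] and of Kim and Schwarzwald [12] ask a guessing oracle for the clusters of about $2k/\varepsilon$ points and then try all answers. This gives about $k^{2k/\varepsilon}$ branches, or $16^{1/\varepsilon}$ for two centers.

We show that an oracle that is often wrong is cheaper to simulate. This yields a Monte Carlo $(1+\varepsilon)$-approximation for the 2-center problem in time $e^{(1+o(1))/\varepsilon}nd$ as $\varepsilon\to0$. For every fixed $k\ge3$, the base drops from $k^{2k}$ to $(k-1)^{2(k-1)^3/(k(k-2))}$. The same bases bound the size of a subset that determines the optimal radius up to a factor of $1+\varepsilon$.

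## 1 Introduction

For a set $P\subset\mathbb R^d$ of $n$ points, the *$k$-center problem* asks for the smallest radius $r^*$ such that $k$ balls of this radius cover $P$. When $d$ is part of the input, it is NP-hard already for $k=2$ [13]. Bădoiu, Har-Peled and Indyk [3] gave a $(1+\varepsilon)$-approximation that is linear in $nd$. It repeatedly takes the point farthest from the current centers, asks a *guessing oracle* which optimal ball contains it, and updates the corresponding center. The oracle is then replaced by exhaustive search.

Bădoiu and Clarkson [1] reduced the number of questions to $\lceil2/\varepsilon\rceil$ per center, so the search has $k^{k\lceil2/\varepsilon\rceil}$ branches. To our knowledge, the base $k^{2k}$ has not been improved, and recent work still quotes their algorithm [11]. Faster algorithms and conditional lower bounds are known in low dimensions [4, 5].

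Kim and Schwarzwald [12] obtained the same number of questions, up to rounding, with a much simpler update: the center moves towards the new point by a precomputed fraction of the distance. They state running times of $O(nd\,2^{1/\varepsilon})$ for two centers and $O(ndk\,2^{k/\varepsilon})$ in general. However, they enumerate $k$ answers to each of $k\lfloor2/\varepsilon\rfloor$ questions, so the base their argument establishes is again $k^{2k}$. Gan and Golin [10] accordingly quote the bound as $2^{O(k\log k/\varepsilon)}$.

Their update has a feature that suggests a question. A wrong answer does not commit a ball to contain a wrong point. It only displaces a center, and later steps can repair this. *Does the oracle have to be right, and is a truthful oracle the cheapest one to simulate?*

We answer both parts in the negative. For two centers we use an oracle that is right with probability only $(1+\sqrt\varepsilon)/2$, apart from a few truthful answers. It must be asked far more often, but it is so close to a fair coin that coin tosses replace it at a smaller total cost. The resulting running times have the form $C^{(1+o(1))/\varepsilon}nd$, with the following bases $C$.

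| | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|
| exhaustive guessing [1, 12] | $16$ | $729$ | $65536$ |
| this paper (randomized) | $e<2.72$ | $2^{16/3}<40.4$ | $3^{27/4}<1662$ |

For $k=2$, this is less even than the roughly $4^{1/\varepsilon}$ labelings of two core-sets of the optimal size $\lceil1/\varepsilon\rceil$ from [2]. The base improves for every $k$, although the exponent remains of order $k\log k/\varepsilon$.

Several ingredients come from elsewhere. Repairing wrong guesses is the idea behind Schöning's random walk for satisfiability [15]. Cancelling label noise by negative weights is known from learning theory [14], and our truthful steps have the usual Frank–Wolfe size, see [6]. Our contribution is an unbiased update for enclosing balls whose progress can be charged against the information in the answers.

## 2 An algorithm for the Euclidean $k$-center problem

Put
$$
\beta_2=1,\qquad \beta_k=\frac{2(k-1)^3}{k(k-2)}\ln(k-1)\quad\text{for }k\ge3 .
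$$
Since $(k-1)^3\le k^2(k-2)$ for $k\ge3$, we have $\beta_k<2k\ln k$ for all $k\ge2$. We count time on a real RAM with square roots and random choices. All constants hidden by $O(\cdot)$ are absolute.

▶ **Theorem 2.1.** *Let $k\ge2$ and $0<\varepsilon\le1$. For any set $P$ of $n$ points in $\mathbb R^d$, independent runs of* HintedCenters *find a $(1+\varepsilon)$-approximation for the $k$-center problem with probability at least $3/4$ in total time*
$$
nd\cdot\exp\!\left(\frac{\beta_k}{\varepsilon}+O\!\left(\frac{k}{\sqrt\varepsilon}\log\frac k\varepsilon\right)\right).
$$

We assume $n>k$, so that $r^*>0$. We also assume $\varepsilon\le1/400$, because the cost of replacing a larger $\varepsilon$ by $1/400$ is absorbed by the error term. We write $|pq|$ for the distance between $p$ and $q$, and $[A]$ for the indicator of $A$. The relative entropy of two distributions, with natural logarithms, is $D(\cdot\|\cdot)$. Let
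$$
h=1/\sqrt\varepsilon\ge20,\qquad \rho=1-1/k,\qquad T=\lceil4k/\varepsilon^3\rceil .
$$

Every center $m_j$ carries a weight $w_j\ge0$, and we write $s_j=\sqrt{w_j}$. To *add a point $p$ to $m_j$ with weight $\xi$* means to replace $w_j$ and $m_j$ by
$$
w_j'=w_j+\xi,\qquad m_j'=m_j+\frac{\xi}{w_j'}(p-m_j).
$$
Here $\xi$ may be negative, in which case the center moves away from $p$. We call a center *active* if $s_j\ge h$.

In each round the algorithm receives either a *sure answer*, which names one center, or a *hint* $a\in\{0,1,\dots,k\}$. The hint $0$ is blank. Hints depend on two parameters with $q\theta^2=\varepsilon$:
$$
\theta=\sqrt\varepsilon,\quad q=1\quad\text{if }k=2;\qquad\qquad
\theta=\frac{k-2}{k-1},\quad q=\frac{\varepsilon}{\theta^2}\quad\text{if }k\ge3 .
$$
We define distributions $\nu,\nu_1,\dots,\nu_k$ on the hints. All of them give the blank hint probability $1-q$. For $a\ge1$, let
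$$
\nu(a)=\frac qk,\qquad \nu_J(a)=q\left(\frac{1-\theta}{k}+\theta\,[a=J]\right).
$$
The algorithm draws from $\nu$. The analysis uses $\nu_J$, which describes an unreliable oracle whose correct answer is $J$. A hint acts on all active centers through the numbers
$$
y_j(a)=\frac\varepsilon k+\theta\left([a=j]-\frac{[a\ne0]}{k}\right).
$$

**Algorithm 1** HintedCenters

```
Input:  P, k, ε
Output: k centers

m_1, ..., m_k ← an arbitrary point of P;   w_1, ..., w_k ← 0
repeat T times
    p ← point of P farthest from {m_1, ..., m_k}     (ties by a fixed order)
    ℓ_j ← |p m_j| for all j;   ℓ ← min_j ℓ_j
    if ℓ is the smallest value so far, store m_1, ..., m_k
    with probability ε²:                             (sure answer)
        draw j uniformly from {1, ..., k}
        add p to m_j with weight 2 s_j + 1
    otherwise:                                       (hint)
        draw a from ν
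        add p to every active m_j with weight 2 s_j y_j(a) ℓ / ℓ_j
return the stored centers
```

We have $|y_j(a)|\le1$ and $0<\ell\le\ell_j$, so every update produces a positive weight. The algorithm does not need to know $r^*$.

Informally, the gain for $k=2$ arises as follows. Hints that are right with probability $(1+\theta)/2$ lead to a solution within about $2/(\theta^2\varepsilon)$ rounds. Each has relative entropy about $\theta^2/2$ with respect to a fair coin, which totals $1/\varepsilon$.

To prove this, we first record two identities and the cost of a hint. We then bound the number of rounds when an oracle supplies the answers, and finally remove the oracle.

▶ **Lemma 2.2.** *Suppose that adding $p$ with weight $\xi$ turns $(m,w)$ into $(m',w')$, where $w'>0$. Then every point $c$ satisfies*
$$
w'|m'c|^2-w|mc|^2=\xi\left(|pc|^2-|pm|^2\right)+\frac{\xi^2}{w'}|pm|^2 .
$$

**Proof.** Expanding the square gives
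$$
w'|m'c|^2=(w+\xi)|mc|^2+2\xi\langle m-c,p-m\rangle+\frac{\xi^2}{w'}|pm|^2 .
$$
Now substitute $2\langle m-c,p-m\rangle=|pc|^2-|mc|^2-|pm|^2$. ◀

The distance $|pc|$, about which we know nothing when $c$ is the wrong center, enters only through a term linear in $\xi$. That term vanishes in expectation if $\xi$ has mean zero. The numbers $y_j$ are chosen to achieve this.

▶ **Lemma 2.3.** *If $a$ is drawn from $\nu_J$, then*
$$
\mathbb E\,y_j(a)=\varepsilon\,[j=J],\qquad
\sigma^2:=\mathbb E\sum_{j=1}^k y_j(a)^2=\varepsilon\rho+\frac{\varepsilon^2}{k}. \tag{1}
$$
*In particular, $\sigma^2\le\varepsilon$ and $\sigma^2\le\varepsilon\rho(1+\varepsilon)$. Moreover,*
$$
D(\nu_J\|\nu)\le\frac{\beta_k\,\varepsilon}{2(k-1)}(1+\varepsilon). \tag{2}
$$

**Proof.** The mean of $y_j$ is
$$
\frac\varepsilon k+\theta\left(\nu_J(j)-\frac qk\right)=\frac\varepsilon k+q\theta^2\left([j=J]-\frac1k\right)=\varepsilon\,[j=J].
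$$
For every hint we have $\sum_jy_j(a)^2=\varepsilon^2/k+\theta^2\rho\,[a\neq0]$. This proves (1).

For $k=2$,
$$
D(\nu_J\|\nu)=\frac{1+\theta}2\ln(1+\theta)+\frac{1-\theta}2\ln(1-\theta)
=\sum_{i\ge1}\frac{\theta^{2i}}{2i(2i-1)}\le\frac{\varepsilon}{2}(1+\varepsilon).
$$
For $k\ge3$, a non-blank hint equals $J$ with probability $(k-1)/k$ and takes each other value with probability $1/(k(k-1))$. Hence
$$
D(\nu_J\|\nu)=q\,\frac{k-2}{k}\ln(k-1)=\frac{\beta_k\,\varepsilon}{2(k-1)} .
$$
◀

Now fix any $k$ balls with centers $c_1,\dots,c_k$ and common radius $r>0$. They need not cover $P$. Call a round *final* if $\ell\le(1+\varepsilon)r$ or if its point $p$ lies in none of the balls. This is determined before the round's answer is drawn. If the balls are optimal, a final round provides a $(1+\varepsilon)$-approximation.

In a round that is not final, let $J$ be the least index with $|pc_J|\le r$. The *oracle* gives the sure answer $J$ if $m_J$ is not active. Otherwise it draws a fresh hint from $\nu_J$.

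▶ **Lemma 2.4.** *Run the algorithm with the oracle's answers in place of its own random choices, and stop at the first final round or after $T$ rounds. Let $N$ be the number of hints and $M$ the number of sure answers received. Then*
$$
\mathbb E N\le\frac{2(k-1)}{\varepsilon^2}\left(1+7\sqrt\varepsilon\right)\le\frac{3k}{\varepsilon^2},
\qquad \mathbb E M\le12kh .
$$

**Proof.** The algorithm is invariant under scaling, so let $r=1$. Put $L=1+\varepsilon$, $\eta=L^2-1$ and $\kappa=4\rho L^2$. Consider the potential
$$
\Phi=\sum_{j=1}^k\left(w_j|m_jc_j|^2+\eta\Big(s_j-\frac\kappa\eta\Big)^2\right).
$$
It is nonnegative and starts at $k\kappa^2/\eta$. By Lemma 2.2, adding $p$ to $m_j$ with weight $\xi$ changes it by
$$
\xi\left(|pc_j|^2+\eta-\ell_j^2\right)+\frac{\xi^2}{w_j'}\ell_j^2-2\kappa(s_j'-s_j). \tag{3}
$$
In a round that is not final, $|pc_J|^2+\eta\le L^2$ and $\ell_j\ge\ell>L$ for all $j$.

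*Sure answers.* Here $\xi=2s_J+1$, so $s_J'=s_J+1$. We have $\xi\le w_J'$ and $\xi^2\le4w_J'$. Thus (3) is at most
$$
-\left(\xi-\frac{\xi^2}{w_J'}\right)(\ell_J^2-L^2)+\frac{\xi^2}{w_J'}L^2-2\kappa\le4L^2-8\rho L^2\le0 .
$$

*Hints.* For an active center let $x_j=y_j\ell/\ell_j$. Then $\xi=2s_jx_j$ and $|x_j|\le|y_j|\le1$, and so $w_j'\ge s_j^2(1-2/h)$. In particular, $s_j'\ge1$. Using the identity $s_j+x_j-s_j'=x_j^2/(s_j+x_j+s_j')$, we obtain
$$
x_j-\frac{x_j^2}{h}\le s_j'-s_j\le x_j,\qquad
\frac{\xi^2}{w_j'}\ell_j^2\le\frac{4y_j^2\ell^2}{1-2/h}. \tag{4}
$$
We sum (3) over the active centers, which include $m_J$, and take the expectation given the past. By (1), $\mathbb E x_j=0$ for $j\ne J$ and $\mathbb E x_J=\varepsilon\ell/\ell_J$. Therefore
$$
\mathbb E\,\Delta\Phi\le-2\varepsilon\ell\,\frac{s_J(\ell_J^2-L^2)+\kappa}{\ell_J}
+\frac{4\sigma^2\ell^2}{1-2/h}+\frac{2\kappa\sigma^2}{h}. \tag{5}
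$$
The first fraction equals $s_J\ell_J-(s_JL^2-\kappa)/\ell_J$. It increases with $\ell_J$, because $s_JL^2\ge hL^2\ge\kappa$. Hence (5) remains valid with $\ell_J$ replaced by $\ell$.

The resulting bound is affine in $\ell^2$, with slope at most $-2\varepsilon h+5\varepsilon<0$. We may therefore also replace $\ell$ by $L$. This gives
$$
\mathbb E\,\Delta\Phi\le-4\varepsilon\rho L^2\left(2-(1+\varepsilon)\Big(\frac1{1-2/h}+\frac2h\Big)\right)
\le-4\varepsilon\rho L^2\left(1-\frac5h\right),
$$
where the last step uses $h\ge20$ and $\varepsilon=1/h^2$. Summing over the rounds and using $\Phi\ge0$ and $\eta\ge2\varepsilon$, we get
$$
\mathbb E N\le\frac{k\kappa^2/\eta}{4\varepsilon\rho L^2(1-5/h)}
\le\frac{2(k-1)}{\varepsilon^2}\cdot\frac{(1+\varepsilon)^2}{1-5/h}
\le\frac{2(k-1)}{\varepsilon^2}\left(1+\frac7h\right).
$$

*Counting sure answers.* Negative weights can make a center inactive again, so we need a second potential. Let
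$$
g(s)=\frac{\max\{0,\,2h+1-s\}^2}{2h},\qquad \Psi=\sum_{j=1}^k g(s_j).
$$
Then $\Psi\ge0$, and initially $\Psi\le3kh$. For $s<h$ we have $g(s)-g(s+1)=(4h-2s+1)/(2h)\ge1$. Thus every sure answer lowers $\Psi$ by at least $1$.

The derivative $g'$ is $(1/h)$-Lipschitz, and $-2\le g'(s)\le0$ for $s\ge h$. For a hint and an active center, (1) and (4) give $\mathbb E(s_j'-s_j)\ge-\mathbb E y_j^2/h$ and $(s_j'-s_j)^2\le2y_j^2$. Hence
$$
\mathbb E\,g(s_j')-g(s_j)\le g'(s_j)\,\mathbb E(s_j'-s_j)+\frac{\mathbb E(s_j'-s_j)^2}{2h}\le\frac{3\,\mathbb E y_j^2}{h}.
$$
A hint therefore raises $\Psi$ by at most $3\varepsilon/h$ in expectation. We conclude that $\mathbb E M\le3kh+(3\varepsilon/h)(3k/\varepsilon^2)=12kh$. ◀

It remains to compare the oracle with the algorithm's own random choices. Define
$$
K=\frac{\beta_k}{\varepsilon}(1+\varepsilon)(1+7\sqrt\varepsilon)+12kh\ln\frac{k}{\varepsilon^2}+6k,
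\qquad \delta=\exp\left(-\frac{K+\ln2}{1-\varepsilon}\right).
$$
As $\beta_k=O(k\log k)$,
$$
\ln\frac1\delta=\frac{\beta_k}{\varepsilon}+O\!\left(\frac{k}{\sqrt\varepsilon}\log\frac k\varepsilon\right). \tag{6}
$$

▶ **Lemma 2.5.** *For any $k$ fixed balls of a common positive radius, a run of* HintedCenters *contains a final round with probability at least $\delta$.*

**Proof.** Record the answers up to the first final round, or all $T$ answers if there is none. The answers determine the run. Thus the oracle and the algorithm define distributions $Q_o$ and $Q$ on the same finite set of records. Let $\alpha_o$ and $\alpha$ be their probabilities of reaching a final round.

If there is no final round, then $N+M=T$. Lemma 2.4 gives $\mathbb E(N+M)\le4k/\varepsilon^2$ under $Q_o$, so Markov's inequality yields $\alpha_o\ge1-\varepsilon$.

By the chain rule, $D(Q_o\|Q)$ is the $Q_o$-expectation of the sum of the conditional relative entropies of the answers. A round in which the oracle gives a sure answer contributes $\ln(k/\varepsilon^2)$. A round in which it gives a hint contributes
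$$
D(\nu_J\|\nu)-\ln(1-\varepsilon^2)\le D(\nu_J\|\nu)+2\varepsilon^2 .
$$
With (2) and Lemma 2.4, this gives $D(Q_o\|Q)\le K$. On the other hand, the log-sum inequality shows
$$
D(Q_o\|Q)\ge\alpha_o\ln\frac{\alpha_o}{\alpha}+(1-\alpha_o)\ln\frac{1-\alpha_o}{1-\alpha}
\ge(1-\varepsilon)\ln\frac1\alpha-\ln2 .
$$
Hence $\alpha\ge\delta$. ◀

Apply Lemma 2.5 to optimal balls. The best of $\lceil2/\delta\rceil$ independent runs is a $(1+\varepsilon)$-approximation with probability at least $1-e^{-2}>3/4$. Each run takes time $O(ndkT)$, so (6) proves Theorem 2.1.

### 2.1 Extension to subsets that certify the radius

Lemma 2.5 also applies to balls that are too small, and then it finds a point that they miss. This gives a Helly-type statement that is independent of the dimension. Let $r_k(S)$ denote the optimal $k$-center radius of a set $S$.

▶ **Corollary 2.6.** *Let $k\ge2$ and $0<\varepsilon\le1$. Every finite set $P\subset\mathbb R^d$ has a subset $S$ with*
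$$
r_k(P)\le(1+\varepsilon)\,r_k(S)\qquad\text{and}\qquad
|S|\le\exp\!\left(\frac{\beta_k}{\varepsilon}+O\!\left(\frac{k}{\sqrt\varepsilon}\log\frac k\varepsilon\right)\right).
$$

**Proof.** It suffices to obtain the factor $(1+\varepsilon)(1+\varepsilon^2)$. Indeed, replacing $\varepsilon$ by $\varepsilon/(1+2\varepsilon)$ then gives the claim and increases $1/\varepsilon$ only by $2$. As before, assume $n>k$ and $\varepsilon\le1/400$.

Let $r_0=r^*/(1+\varepsilon)$, and fix $k$ open balls of radius $r_0$. Since $P$ is finite, concentric closed balls of some positive radius $r<r_0$ contain the same points of $P$. Every round has $\ell\ge r^*>(1+\varepsilon)r$. By Lemma 2.5, a run therefore selects a point outside these balls with probability at least $\delta$.

Let $S$ consist of all points selected in $R$ independent runs, so $|S|\le RT$. We use the standard sample compression argument, see [9]. By [1], every finite nonempty set $X$ has a subset of at most $\lceil2/\varepsilon^2\rceil$ points whose minimum enclosing ball has its center within distance $(1+\varepsilon^2)r_1(X)$ of all points of $X$.

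Suppose that $(1+\varepsilon^2)r_k(S)<r_0$, and apply this fact to the clusters of an optimal solution for $S$. Then $S$ is covered by $k$ open balls of radius $r_0$ that are determined by a list of $b=k\lceil2/\varepsilon^2\rceil$ pairs (run, round), with repetitions allowed.

Fix such a list and condition on the at most $b$ runs that it mentions. The balls are now fixed, and the other runs all stay inside them with probability at most $(1-\delta)^{R-b}$. Our supposition thus has probability at most $(RT)^be^{-\delta(R-b)}$. This is less than $1$ for some $R=O\big((b/\delta)\log(bT/\delta)\big)$, and the size bound follows from (6). ◀

### 2.2 The choice of the hints

Our analysis uses three quantities of the hints: the mean $\mu$ of $y_J$, the second moment $\sigma^2$, and the relative entropy $H$. To leading order, Lemma 2.4 counts $2k\sigma^2/(\mu^2\varepsilon)$ hints, and Lemma 2.5 pays $H$ for each. For our hints, $2k\sigma^2H/\mu^2$ tends to $\beta_k$ as $\varepsilon\to0$. No other system of unbiased hints makes this expression smaller.

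▶ **Lemma 2.7.** *Let $\nu,\nu_1,\dots,\nu_k$ be any distributions on a finite set, and let $y$ map this set to $\mathbb R^k$. Suppose that $\mu>0$ and that, for all $j$ and $J$,*
$$
\mathbb E_{\nu_J}\,y_j=\mu\,[j=J],\qquad \mathbb E_{\nu_J}\|y\|^2\le\sigma^2,\qquad D(\nu_J\|\nu)\le H .
$$
*Then $2k\sigma^2H/\mu^2\ge\beta_k$.*

**Proof.** Let $u$ be the uniform distribution on $\{1,\dots,k\}$. Every distribution $z$ on this set satisfies
$$
D(z\|u)\ge\gamma_k\|z-u\|^2,\qquad \gamma_2=1,\qquad \gamma_k=\frac{k-1}{k-2}\ln(k-1)\quad(k\ge3). \tag{7}
$$
For $k=2$, this is Pinsker's inequality. For $k\ge3$, it follows from the known critical temperature of the Curie–Weiss–Potts model [7, 8]: the distribution $u$ minimizes $D(z\|u)-\gamma\|z\|^2$ whenever $0<\gamma\le\gamma_k$.

Draw $J$ from $u$ and then $a$ from $\nu_J$. Let $z(a)$ be the conditional distribution of $J$ given $a$. Then
$$
\mathbb E\langle z(a)-u,\,y(a)\rangle=\mathbb E\,y_J-\frac1k\,\mathbb E\sum_jy_j=\rho\mu .
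$$
The quantity $\mathbb E\,D(z(a)\|u)$ is the mutual information of $J$ and $a$. It is at most $\frac1k\sum_JD(\nu_J\|\nu)\le H$. The Cauchy–Schwarz inequality and (7) now give $\rho^2\mu^2\le\sigma^2H/\gamma_k$. The claim follows from $2k\rho^2\gamma_k=\beta_k$. ◀

## 3 Conclusion

An unreliable oracle suffices for the Euclidean $k$-center problem, and simulating it by random choices lowers the exponential base for every fixed $k\ge2$. For two centers, the base drops from $16$ to $e$. The gain is asymptotic as $\varepsilon\to0$, and we have not optimized the lower-order term.

Lemma 2.7 concerns only the choice of hints within our analysis and is not a lower bound for other algorithms. In particular, we neither reach nor rule out the running time $O(nd\,2^{1/\varepsilon})$ stated in [12]. We also leave open whether the base $e$ can be achieved deterministically.
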